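# On the Strength of Boolean Quadric Inequalities for Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimising a quadratic function of $n$ variables over a box amounts to linear optimisation over a convex set $QPB_n$. Burer and Letchford approximated this set by combining the semidefinite relaxation with every inequality of the Boolean quadric polytope, and suggested that the approximation should be tight. We study the worst-case ratio between the resulting bound and the optimum, with the objective normalised to vanish at the centre of the box. We show that the ratio is $(2+o(1))\ln n$, just as for the semidefinite relaxation alone.

This is one case of an all-or-nothing threshold. Keep all bilinear terms exact, underestimate each square with $k$ linear pieces, take the convex hull, and then add the semidefinite constraint. With equally spaced tangents, the ratio tends to $1$ when $k/\sqrt n\to\infty$. When $k\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, it remains $(2+o(1))\ln n$. This is so even if one uses all choices of pieces at once, and adds every valid inequality that involves at most $n^{1-\varepsilon}$ of the squares.

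Finally, for $k\le\sqrt n$, the largest factor by which $k$ pieces can improve the semidefinite bound is $(1+o(1))\ln(nk^2)$. In particular, the Grothendieck constant of the complete graph on $n$ vertices is $(1+o(1))\ln n$.

**Keywords:** non-convex quadratic programming, Boolean quadric polytope, semidefinite programming, cutting planes.

## 1 Introduction

We consider *quadratic programming with box constraints* (QPB), with the variables scaled so that the box is centred at the origin:

$$\min\left\{c^Tx+x^TQx:\ x\in[-1,1]^n\right\}.$$

The symmetric matrix $Q$ is arbitrary. If a symmetric matrix variable $Y$ stands for $xx^T$, the problem becomes that of minimising $c^Tx+Q\bullet Y$ over

$$QPB_n=\operatorname{conv}\left\{(x,xx^T):\ x\in[-1,1]^n\right\}.$$

Burer & Letchford [8] divided the valid inequalities for $QPB_n$ into concave, convex and indefinite ones. They showed that the first two kinds are implied by the semidefinite relaxation $\mathcal S_n$ together with the Boolean quadric polytope $BQP_n$. They wrote $\mathcal Q_n$ for the combination, and gave reasons to expect it to approximate $QPB_n$ tightly, although it is already inexact for $n=3$. We ask how much of the continuous problem is explained by convexity and the Boolean problem, and what must be added to explain the rest.

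For compact convex sets $\mathcal A\supseteq\mathcal B$ containing the origin, define

$$\rho(\mathcal A,\mathcal B)=\inf\{t\ge1:\ \mathcal A\subseteq t\mathcal B\}.$$

By the separation theorem, this is the worst-case ratio between the minima of $c^Tx+Q\bullet Y$ over $\mathcal A$ and over $\mathcal B$. Both minima are non-positive. Optimising over $\mathcal Q_n$ is itself $\mathcal{NP}$-hard, so hardness of approximation places no limit on its quality.

We embed $\mathcal Q_n$ in a sequence of relaxations $\mathcal Q_n^k$, in which each square is underestimated by $k$ equally spaced tangents. The first is $\mathcal Q_n$. For $k=2^b-1$, the set $\mathcal Q_n^k$ is obtained from $BQP_{bn}$ by giving each variable $b$ bits. We also define a stronger relaxation $\mathcal R_n^{k,s}$. It uses all underestimators with $k$ pieces simultaneously, and satisfies every valid inequality that involves at most $s$ of the variables $Y_{ii}$. Thus

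$$QPB_n\subseteq\mathcal R_n^{k,s}\subseteq\mathcal Q_n^k\subseteq\mathcal S_n .$$

Our results are the following.

- For all $n$ and $k$, we have $\rho(\mathcal Q_n^k,QPB_n)\le(1+\sqrt n/k)^2$ (Theorem 1).
- For each $\varepsilon>0$ there is a constant $C$ such that $\rho(\mathcal R_n^{k,s},QPB_n)\ge(2-\varepsilon)\ln n$, provided that $n$ is large and $k^2,s\le n/(\ln n)^C$ (Theorem 2). The set $\mathcal S_n$ alone already achieves $2\ln(n+1)+2$.
- For $1\le k\le\sqrt n$, we have $\rho(\mathcal S_n,\mathcal Q_n^k)=(1+o(1))\ln(nk^2)$ (Theorem 3).

So there is a threshold at $\frac12\log_2n$ bits per variable. Below it, the Boolean inequalities do not change even the leading constant of the worst-case ratio. Above it, they make the relaxation asymptotically exact.

Section 2 recalls earlier work, and Section 3 defines the relaxations. Section 4 develops the rounding tools and proves Theorem 1. Section 5 proves Theorem 2, which is our main result. Section 6 proves Theorem 3, and Section 7 lists some open questions.

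## 2 Key Concepts from the Literature

### 2.1 The semidefinite relaxation

Following Shor [20], let

$$\hat Y=\begin{pmatrix}1&x^T\\x&Y\end{pmatrix},\qquad \mathcal S_n=\left\{(x,Y):\ \hat Y\succeq0,\ Y_{ii}\le1\ (1\le i\le n)\right\}.$$

Nemirovski, Roos & Terlaky [16] proved that its ratio is $O(\log n)$; see also Megretski [15] and Charikar & Wirth [9]. Alon *et al.* [1] showed that this order is attained even when $Q$ has zero diagonal. The worst ratio in that case is called the *Grothendieck constant* of the complete graph. Related lower bounds were given by Arora *et al.* [4] and Khot & O'Donnell [14]. We are not aware of an earlier determination of its leading constant.

### 2.2 The Boolean quadric polytope

In our coordinates, the polytope $BQP_n$ of Padberg [17] is the convex hull of the points $(x,(x_ix_j)_{i<j})$ with $x\in\{-1,1\}^n$. Let $\operatorname{proj}$ be the map that deletes the diagonal of $Y$. Burer & Letchford [8] proved that $\operatorname{proj}(QPB_n)=BQP_n$, and defined

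$$\mathcal Q_n=\left\{(x,Y)\in\mathcal S_n:\ \operatorname{proj}(x,Y)\in BQP_n\right\}.$$

This equals $QPB_n$ if and only if $n\le2$ [2, 8]. Cutting planes from $BQP_n$ are very effective in computation [7].

The closest earlier result to ours is due to Zhang & Wang [21]. They found a submodular instance in four variables on which $\mathcal Q_4$ is inexact. By taking disjoint copies, they obtained an additive gap of order $n$ with bounded coefficients. Taking copies does not increase the ratio studied here.

### 2.3 Other valid inequalities

Anstreicher & Puges [3] strengthened $\mathcal Q_n$ with inequalities on three variables. Dey & Khajavirad [10] and Khajavirad [13] gave conic constraints that involve a chosen set of squares together with many bilinear terms.

Another approach replaces each square by a piecewise linear function, modelled with binary variables; see Beach *et al.* [5]. The definitions in the next section are modelled on these two approaches.

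## 3 A Hierarchy of Relaxations

### 3.1 Definitions

An *underestimator* is a continuous function on $[-1,1]$ whose value at each $t$ is at most $t^2$. Given underestimators $\varphi=(\varphi_1,\dots,\varphi_n)$, let

$$P(\varphi)=\operatorname{conv}\left\{(x,Y):\ x\in[-1,1]^n,\ Y_{ij}=x_ix_j\ (i\ne j),\ \varphi_i(x_i)\le Y_{ii}\le1\ (1\le i\le n)\right\}.$$

This set is compact and contains $QPB_n$.

Divide $[-1,1]$ into $k$ equal intervals, and let $\varphi^k$ be the maximum of the tangents to $t^2$ at their midpoints. We define

$$\mathcal Q_n^k=\mathcal S_n\cap P(\varphi^k,\dots,\varphi^k).$$

Call $\varphi$ *$(k,s)$-admissible* if all but at most $s$ of the $\varphi_i$ are piecewise linear with at most $k$ pieces. The remaining ones may equal $t^2$. We define

$$\mathcal R_n^{k,s}=\mathcal S_n\cap\bigcap\left\{P(\varphi):\ \varphi\text{ is }(k,s)\text{-admissible}\right\}.$$

It will be convenient to write convex combinations as expectations. Thus $QPB_n$ consists of the points $(\mathbb Ev,\mathbb Evv^T)$, where $v$ is a random vector in the box.

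**Lemma 1** *(a) A point $(x,Y)$ lies in $P(\varphi)$ if and only if there is a random vector $v\in[-1,1]^n$ with $\mathbb Ev=x$, $\mathbb Ev_iv_j=Y_{ij}$ for $i\neq j$, and $\mathbb E\varphi_i(v_i)\le Y_{ii}\le1$ for all $i$.*

*(b) A point of $QPB_n$ stays in $QPB_n$ if its diagonal entries are increased to any values not exceeding $1$.*

**Proof.** Necessity in (a) is immediate. For sufficiency, choose $\lambda_i\in[0,1]$ with $Y_{ii}=\lambda_i\mathbb E\varphi_i(v_i)+1-\lambda_i$. Then average the points with first part $v$, off-diagonal entries $v_iv_j$ and diagonal entries $\lambda_i\varphi_i(v_i)+1-\lambda_i$.

For (b), independently for each $i$ and with a suitable probability, replace $v_i$ by a random sign whose conditional mean is $v_i$. This changes only the moments $\mathbb Ev_i^2$. $\square$

### 3.2 Which inequalities are included?

Let $G_n^k$ be the convex hull of the points $(x,xx^T)$ in which each $x_i$ belongs to the grid $\{-1+2j/k:\ 0\le j\le k\}$. When $k=2^b-1$, writing each $j$ in binary shows that $G_n^k$ is an affine image of $BQP_{bn}$.

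**Proposition 1** *A point $(x,Y)\in\mathcal S_n$ lies in $\mathcal Q_n^k$ if and only if $(x,Y+D)\in G_n^k$ for some diagonal matrix $D$ with entries at most $k^{-2}$. In particular, $\mathcal Q_n^1=\mathcal Q_n$.*

**Proof.** The function $\varphi^k$ equals $t^2-k^{-2}$ at the grid points and is linear between consecutive ones. In Lemma 1(a), round the $v_i$ independently to neighbouring grid points, preserving their conditional means. This changes none of the expectations in that lemma. So we may assume that $v$ lies on the grid, and the first claim follows. When $k=1$, the condition on $D$ says only that $Y_{ii}\ge0$, which holds on $\mathcal S_n$. $\square$

Combining this with Lemma 1(b), we obtain

$$(x,Y)\in\mathcal Q_n^k\ \Longrightarrow\ (x,Y+D)\in QPB_n\ \text{ for some diagonal }D\text{ with }0\le D_{ii}\le k^{-2}.\tag{1}$$

**Proposition 2** *If a linear inequality is valid for $QPB_n$, and at most $s$ of the $Y_{ii}$ have non-zero coefficients in it, then it is valid for $\mathcal R_n^{k,s}$.*

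**Proof.** Take $\varphi_i(t)=t^2$ for those indices, and $\varphi_i=0$ for the others. By Lemma 1, each point of $P(\varphi)$ agrees with some point of $QPB_n$ in all variables that occur in the inequality. $\square$

For $s\ge3$, therefore, $\mathcal R_n^{k,s}$ satisfies the inequalities of [3]. It also satisfies the projections of all the systems of [10, 13] that use at most $s$ squares.

## 4 Rounding into $QPB_n$

For a symmetric matrix $Z$ indexed by $0,1,\dots,n$, write

$$[Z]=\left((Z_{0i})_{i\ge1},\,(Z_{ij})_{i,j\ge1}\right),$$

so that $[\hat Y]=(x,Y)$. We often use the fact that $\alpha K+\beta K=(\alpha+\beta)K$ for a convex set $K$ and $\alpha,\beta\ge0$.

### 4.1 Rescaling

**Lemma 2** *If $y$ is a square-integrable random vector in $\mathbb R^{n+1}$, then $[\mathbb Eyy^T]\in\left(\mathbb E\|y\|_\infty^2\right)QPB_n$.*

**Proof.** When $y\ne0$, write $y/\|y\|_\infty=(v_0,v)$. The point $(v_0v,vv^T)$ is a convex combination of $(v,vv^T)$ and $(-v,vv^T)$, so it lies in $QPB_n$. Now average these points with weights proportional to $\|y\|_\infty^2$. $\square$

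Let $g_1,\dots,g_m$ be standard normal variables, not necessarily independent, and let $\mathcal E$ be an event of probability at most $\theta\le1$. Since $\Pr(g_i^2>t)\le e^{-t/2}$, we have

$$\mathbb E\left(\mathbf 1_{\mathcal E}\|g\|_\infty^2\right)\le\int_0^\infty\min\{\theta,me^{-t/2}\}\,dt=\theta\left(2\ln(m/\theta)+2\right).\tag{2}$$

From now on, let $\kappa=2\ln(n+1)+2$. Applying Lemma 2 to a centred Gaussian vector, and using (2) with $\theta=1$, gives the following form of the bound in [16].

**Corollary 1** *If $Z\succeq0$ and all its diagonal entries are at most $\alpha$, then $[Z]\in\alpha\kappa\,QPB_n$. In particular, $\rho(\mathcal S_n,QPB_n)\le\kappa$.*

### 4.2 Many pieces suffice

**Lemma 3** *Suppose that $\hat Y\succeq0$, and that $(x,Y+D)\in QPB_n$ for some $D\succeq0$. Then $(x,Y)\in\left(1+\sqrt{\operatorname{tr}D}\right)^2QPB_n$.*

**Proof.** Put $B=Y-xx^T\succeq0$. There is a random vector $v$ in the box with mean $x$ and covariance $B+D$. Write $v=x+(B+D)^{1/2}\zeta$, where $\zeta$ has mean zero and its covariance is the orthogonal projection onto the range of $B+D$. This range contains that of $B$. Hence $y=x+B^{1/2}\zeta$ has $\mathbb Ey=x$ and $\mathbb Eyy^T=Y$.

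Since $(B+D)^{1/2}\succeq B^{1/2}$, we have

$$\mathbb E\|v-y\|_2^2=\operatorname{tr}(2B+D)-2\operatorname{tr}\left(B^{1/2}(B+D)^{1/2}\right)\le\operatorname{tr}D.$$

(This is a case of the Powers–Størmer inequality [18].) Finally, $\|(1,y)\|_\infty\le1+\|v-y\|_2$, and we apply Lemma 2 to $(1,y)$. $\square$

**Theorem 1** *For all positive integers $n$ and $k$,*

$$\rho(\mathcal Q_n^k,QPB_n)\le\min\left\{2\ln(n+1)+2,\ \left(1+\sqrt n/k\right)^2\right\}.$$

**Proof.** The first bound is Corollary 1. The second follows from (1) and Lemma 3. $\square$

### 4.3 What few pieces cannot detect

In this subsection, we fix underestimators $\varphi$, and let $J$ be the set of indices $i$ for which $\varphi_i$ is piecewise linear with at most $k$ pieces. Let $\Delta(Z)$ be the diagonal matrix whose $i$th entry is $Z_{ii}$ for $i\in J\cup\{0\}$, and zero otherwise.

**Lemma 4** *If $Z\succeq0$ and all its diagonal entries are at most $1$, then*

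$$\left[Z-\Delta(Z)/(4k^2)\right]\in3\kappa\,P(\varphi).$$

**Proof.** The average of a monic quadratic over an interval of length $h$ exceeds its value at the midpoint by $h^2/12$. Let $i\in J$. Any subinterval of $[-1,1]$ of length $a>0$ splits into at most $k$ intervals, of lengths $h_j$, on which $\varphi_i$ is linear. The average of $t^2-\varphi_i(t)$ over it is therefore at least

$$\frac1a\sum_j\frac{h_j^3}{12}\ge\frac{a^2}{12k^2}.\tag{3}$$

By Corollary 1, $[Z]=\kappa(\mathbb Ev,\mathbb Evv^T)$ for a random vector $v$ in the box. Let $\lambda$ be independent of $v$, with $|\lambda|$ uniform on $[0,1]$ and with an independent sign that is positive with probability $5/6$. Then $\mathbb E\lambda=\mathbb E\lambda^2=1/3$. So $u=\lambda v$ satisfies $(\mathbb Eu,\mathbb Euu^T)=[Z]/(3\kappa)$.

Given $v$ and the sign of $\lambda$, the variable $u_i$ is uniform on an interval of length $|v_i|$. By (3),

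$$\mathbb E\left(u_i^2-\varphi_i(u_i)\right)\ge\frac{\mathbb Ev_i^2}{12k^2}=\frac1{3\kappa}\cdot\frac{Z_{ii}}{4k^2}\qquad(i\in J).$$

The result follows from Lemma 1(a). $\square$

The next proposition says that $P(\varphi)$ overlooks a perturbation whose second-moment matrix is small, even if the perturbation always has a large entry. Both remaining theorems rest on it.

**Proposition 3** *Let $0<\theta\le1$, and let $y=v+w$, where $v$ and $w$ are square-integrable random vectors in $\mathbb R^{n+1}$. Suppose that $Z=\mathbb Eyy^T$ has diagonal entries at most $1$, and that*

$$\mathbb Eww^T\preceq\frac{\theta^2}{8k^2}\,\Delta(Z).\tag{4}$$

*Then $[Z]\in\left(\mathbb E\|v\|_\infty^2+6\theta\kappa\right)P(\varphi)$.*

**Proof.** Put $D=\Delta(Z)/(4k^2)$ and $h=\theta^{1/2}y+\theta^{-1/2}w$. Expanding both sides shows that

$$(1+\theta)yy^T+(1+1/\theta)ww^T=vv^T+hh^T.$$

Taking expectations and rearranging, we get

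$$(1+2\theta)Z=\mathbb Evv^T+W+\theta(Z-D),\tag{5}$$

where

$$W=\mathbb Ehh^T+\left(\theta D-(1+1/\theta)\mathbb Eww^T\right).$$

By (4), the matrix in parentheses is positive semidefinite, so $W\succeq0$. Moreover,

$$W_{ii}\le2\theta Z_{ii}+(2/\theta)\mathbb Ew_i^2+\theta D_{ii}\le3\theta.$$

Apply Lemma 2, Corollary 1 and Lemma 4, respectively, to the three terms on the right of (5). Since $0\in QPB_n\subseteq P(\varphi)$, the result follows. $\square$

## 5 The Threshold

To prove the lower bound, we build a subspace of $\mathbb R^n$ with a Euclidean norm that has two properties. First, every unit vector has a coordinate of size nearly $\sqrt{2\ln n}$ or more. Second, there are $\Omega(n)$ special vectors, of norm nearly $1$, each of which leaves the box in just one coordinate, a different one for each vector. The second-moment matrix of the special vectors will be far from $QPB_n$ by the first property. It will be close to $\mathcal R_n^{k,s}$ by the second.

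The design borrows two ideas from hardness of approximation. Subsection 5.1 uses sign vectors to distinguish concentrated vectors from spread ones, as in the dictatorship tests of [11]. Subsection 5.2 is a local-to-global argument in the style of low-degree testing [19].

### 5.1 A small family of test vectors

We use the $\varepsilon$-net theorem [12, 6] in the following form. There is an absolute constant $c_0$ such that, for any finitely supported probability measure on $\mathbb R^p$ and any $0<\pi\le1/2$, some set of at most $c_0(p/\pi)\ln(1/\pi)$ points of the support meets every closed half-space of measure at least $\pi$.

**Lemma 5** *There is an absolute constant $T_0$ with the following property. For all $T\ge T_0$ and $p\ge1$, there is a set $\Sigma\subseteq[-1,1]^p$ that contains the standard unit vectors, has at most $p\,e^{T^2/2+7T}$ members, and satisfies*

$$\max_{\sigma\in\Sigma}|\sigma\cdot\xi|\ge T\|\xi\|_2-T^3\|\xi\|_\infty\qquad(\forall\xi\in\mathbb R^p).$$

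**Proof.** We may assume that $\|\xi\|_2=1$ and $\|\xi\|_\infty\le T^{-2}$, since for other unit vectors the right-hand side is negative. Then $\sum_i\xi_i^4\le T^{-4}$.

Let $\sigma$ be uniform on $\{-1,1\}^p$, and put $\lambda=T+3$. Consider the tilted measure with density $e^{\lambda\sigma\cdot\xi}/\prod_i\cosh(\lambda\xi_i)$. Under it, $\sigma\cdot\xi$ has variance at most $1$, and its mean is

$$\sum_i\xi_i\tanh(\lambda\xi_i)\in\left[\lambda-\tfrac13\lambda^3T^{-4},\ \lambda\right]\subseteq[T+2,T+3].$$

By Chebyshev's inequality, $\sigma\cdot\xi\in[T,T+5]$ with tilted probability at least $3/4$. We return to the uniform measure, using $\ln\cosh t\ge t^2/2-t^4/12$. For large $T$, this gives

$$\Pr(\sigma\cdot\xi\ge T)\ge\tfrac34\exp\left(-\lambda(T+5)+\tfrac12\lambda^2-\tfrac1{12}\lambda^4T^{-4}\right)\ge e^{-T^2/2-6T}.$$

Apply the $\varepsilon$-net theorem with $\pi=e^{-T^2/2-6T}$, and add the unit vectors. $\square$

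### 5.2 Alternating matrices

Let $q$ be a prime, let $\ell\ge2$, and let $V=\mathbb F_q^\ell$. Let $\mathcal M$ be the set of *alternating* $\ell\times\ell$ matrices over $\mathbb F_q$, that is, skew-symmetric matrices with zero diagonal. It has $N=q^{\binom\ell2}$ members, and each satisfies $Ma\cdot a=0$ for all $a\in V$. Expectations over $V$ and $\mathbb F_q$ will be uniform.

We give the real functions on $V\times V\times\mathbb F_q$ the inner product

$$\langle f,g\rangle=\mathbb E_{a,b}\sum_{z\in\mathbb F_q}f(a,b,z)g(a,b,z),$$

and write $\|f\|$ for the associated norm. For $M\in\mathcal M$, let

$$f_M(a,b,z)=\mathbf 1[z=Ma\cdot b]-1/q,$$

and let $\mathcal F$ be the real span of these functions. For $f\in\mathcal F$ and $a\in V$, define the vector $f^a\in\mathbb R^V$ by

$$f^a(\psi)=\mathbb E_b\,f(a,b,\psi\cdot b)\qquad(\psi\in V).$$

**Lemma 6** *Let $M,M'\in\mathcal M$ be distinct, and let $f\in\mathcal F$. Then:*

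*(a) $f_M^a(\psi)=(1-1/q)\mathbf 1[\psi=Ma]$;*

*(b) $\|f_M\|^2=1-1/q$ and $0\le\langle f_M,f_{M'}\rangle\le1/q$;*

*(c) $\mathbb E_a\|f^a\|_2^2=(1-1/q)\|f\|^2$;*

*(d) $f^a(\psi)=0$ unless $\psi\cdot a=0$;*

*(e) $\sum_zf(a,b,z)=0$, and $f(a+\lambda b,b,z)=f(a,b,z)$ for all $\lambda\in\mathbb F_q$.*

**Proof.** A non-zero linear form in $b$ vanishes with probability $1/q$. This gives (a). It also shows that, for any two members of $\mathcal M$, distinct or not,

$$\langle f_M,f_{M'}\rangle=(1-1/q)\Pr_a(Ma=M'a).$$

This gives (b). Together with (a), it gives $\mathbb E_a(f_M^a\cdot f_{M'}^a)=(1-1/q)\langle f_M,f_{M'}\rangle$, and (c) follows by bilinearity. Properties (d) and (e) hold for each $f_M$, and hence on their span. $\square$

Each vector $f_M^a$ is concentrated on one coordinate. The key step is a converse: if the vectors $f^a$ tend to have a large coordinate, then $f$ is correlated with some $f_M$.

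**Lemma 7** *Let $0<\delta\le1$ and $\gamma=\frac12(\delta^2/8)^\ell$, and suppose that $q\ge16/(\delta\gamma)^2$. If $f\in\mathcal F$ satisfies $\|f\|=1$ and $\mathbb E_a\|f^a\|_\infty\ge\delta$, then $|\langle f,f_M\rangle|\ge\delta\gamma/4$ for some $M\in\mathcal M$.*

**Proof.** For each $a$, choose $\psi_a\in V$ and a sign $\epsilon_a$ such that $\epsilon_af^a(\psi_a)=\|f^a\|_\infty$. By Lemma 6(d), we can arrange that $\psi_a\cdot a=0$. For $U\subseteq V$, define

$$\mu(U)=\mathbb E_a\left(\mathbf 1_U(a)\|f^a\|_\infty\right),$$

$$h_U(a,b,z)=\mathbb E_{\lambda\in\mathbb F_q}\left(\mathbf 1_U(a+\lambda b)\,\epsilon_{a+\lambda b}\,\mathbf 1[z=\psi_{a+\lambda b}\cdot b]\right).$$

Lemma 6(e) and the substitution $a'=a+\lambda b$ show that

$$\mu(U)=\langle f,h_U\rangle.\tag{6}$$

We partition $V$ greedily. As long as there is an $M\in\mathcal M$ such that at least $\gamma|V|$ of the remaining vectors $a$ satisfy $\psi_a=Ma$, we remove those vectors as one class. This produces at most $1/\gamma$ classes and a remainder $U_0$.

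First we show that $\mu(U_0)\le\delta/2$. Call $a',a''\in V$ *adjacent* if both lie in $U_0$ and

$$\psi_{a'}\cdot a''+\psi_{a''}\cdot a'=0.$$

Let $\beta$ be the probability that two independent uniform vectors are adjacent.

Expand $\|h_{U_0}\|^2$ using two independent scalars $\lambda',\lambda''$, and put $a'=a+\lambda'b$ and $a''=a+\lambda''b$. The scalars coincide with probability $1/q$. Otherwise, $a'$ and $a''$ are independent and uniform, and $b=(a'-a'')/(\lambda'-\lambda'')$. In that case, the condition $\psi_{a'}\cdot b=\psi_{a''}\cdot b$ is equivalent to the displayed equation. Hence, by (6),

$$\mu(U_0)^2\le\|h_{U_0}\|^2\le\beta+1/q.\tag{7}$$

Suppose that $\beta\ge\delta^2/8$. Choose $a,a_1,\dots,a_\ell$ independently and uniformly. By Jensen's inequality, $a$ is adjacent to all the $a_i$ with probability at least $\beta^\ell\ge2\gamma$. The $a_i$ are linearly dependent with probability at most $2/q<\gamma$. So some basis $a_1,\dots,a_\ell$ has at least $\gamma|V|$ common neighbours.

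Each such neighbour $a$ satisfies $\psi_a\cdot a_i=-\psi_{a_i}\cdot a$ for all $i$. Thus $\psi_a=Ma$ for one fixed matrix $M$. The quadratic form $Ma\cdot a$ then vanishes on more than a fraction $2/q$ of $V$. By the Schwartz–Zippel lemma it is the zero polynomial, so $M\in\mathcal M$. This contradicts the definition of $U_0$. Therefore $\beta<\delta^2/8$, and (7) gives $\mu(U_0)\le\delta/2$.

It follows that some class $U$ has $\mu(U)\ge\delta\gamma/2$. Let $M$ be its matrix. Since $Mb\cdot b=0$, we have

$$h_U(a,b,z)=\tau(a,b)\,\mathbf 1[z=Ma\cdot b],\qquad\text{where}\quad\tau(a,b)=\mathbb E_\lambda\left(\mathbf 1_U(a+\lambda b)\,\epsilon_{a+\lambda b}\right).$$

The $q$ points $a+\lambda b$ are pairwise independent, so $\tau$ has variance at most $1/q$. Also $|\mathbb E\tau|\le1$. Replacing $\tau$ by its mean changes $h_U$ by at most $q^{-1/2}$ in norm. By (6) and the first part of Lemma 6(e),

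$$\delta\gamma/2\le\mu(U)\le|\langle f,f_M\rangle|+q^{-1/2}.$$

As $q^{-1/2}\le\delta\gamma/4$, the result follows. $\square$

### 5.3 The lower bound

**Theorem 2** *For every $\varepsilon>0$ there are constants $C$ and $n_0$ such that*

$$\rho(\mathcal R_n^{k,s},QPB_n)\ge(2-\varepsilon)\ln n$$

*whenever $n\ge n_0$ and $\max\{k^2,s\}\le n/(\ln n)^C$.*

**Proof.** Fix $\eta\in(0,1/4)$ with $2(1-\eta)^2(1-2\eta)>2-\varepsilon$. Fix an integer $\ell\geq 1+4/\eta$, and put $C=10\ell+11$. Implied constants below depend only on $\eta$ and $\ell$, and $n$ is assumed to be large.

By Bertrand's postulate, we can choose a prime $q$ such that $N=q^{\binom\ell2}$ satisfies $N\le n/2$ and $N=\Omega(n)$. Then $|V|^2=N^{4/(\ell-1)}\le n^\eta$. Set

$$T=\sqrt{2(1-2\eta)\ln n},\qquad\delta=\frac{\eta^2}{4T^5},\qquad\gamma=\frac12\left(\frac{\delta^2}8\right)^\ell,\qquad\Lambda=\frac{8T}{\delta\gamma}.$$

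Thus $\Lambda=\Theta((\ln n)^{5\ell+3})$. Since $q$ grows like a power of $n$, the condition on $q$ in Lemma 7 holds, and $\Lambda/q\to0$. Let $\Sigma\subseteq[-1,1]^V$ be the set given by Lemma 5.

*The subspace.* Define a linear map $L:\mathcal F\times\mathbb R\to\mathbb R^n$ by letting $L(f,u)$ have the following coordinates:

- one coordinate equal to $u$;
- for each $a\in V$ and $\sigma\in\Sigma$, a coordinate equal to $\sigma\cdot f^a$;
- for each $M\in\mathcal M$, a coordinate, indexed by $M$, equal to $u+\Lambda\langle f,f_M\rangle$.

There are at most $1+n^{1-\eta+o(1)}+n/2\le n$ of these. The remaining coordinates are zero. We claim that

$$\|L(f,u)\|_\infty\ge(1-\eta)\,T\,\|f\|\qquad(\forall f\in\mathcal F,\ u\in\mathbb R).\tag{8}$$

Suppose instead that $\|f\|=1$ and $\|L(f,u)\|_\infty<(1-\eta)T$. By Lemma 5, every $a$ satisfies

$$\|f^a\|_2\le1-\eta+T^2\|f^a\|_\infty\qquad\text{and}\qquad\|f^a\|_\infty\le T.$$

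Take root mean squares over $a$ in the first inequality, and use Lemma 6(c). For large $q$, this gives $\mathbb E_a\|f^a\|_\infty^2\ge\eta^2/(4T^4)$. The second inequality then gives $\mathbb E_a\|f^a\|_\infty\ge\delta$.

By Lemma 7, $\Lambda|\langle f,f_M\rangle|\ge2T$ for some $M$. Hence either the first coordinate or coordinate $M$ has absolute value at least $T$. This contradiction proves (8).

In particular, $L$ is injective. So $\Phi(L(f,u))=\|f\|^2$ defines a quadratic form $\Phi$ on the image of $L$.

*The point.* Choose $M\in\mathcal M$ uniformly at random, and let

$$y=L(f_M,1/2),\qquad Y=\mathbb Eyy^T.$$

By Lemma 6(a), the coordinates of $y$ of the first two kinds lie in $[-1,1]$. By Lemma 6(b), we have $y_M\in[1,\Lambda+1]$, while $y_{M'}\in[1/2,\,1/2+\Lambda/q]$ for $M'\ne M$. Since $\Lambda^2/N\to0$, all diagonal entries of $Y$ are at most $1$, and those indexed by $\mathcal M$ are at least $1/4$. In particular, $(0,Y)\in\mathcal S_n$.

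*The point is far from $QPB_n$.* Suppose that $(0,Y)\in t\,QPB_n$. Then $Y=t\,\mathbb Evv^T$ for a random vector $v$ in the box. Almost surely, $v$ lies in the range of $Y$, and hence in the image of $L$. By (8),

$$1-1/q=\mathbb E\Phi(y)=t\,\mathbb E\Phi(v)\le\frac t{(1-\eta)^2T^2}.\tag{9}$$

*The point is close to $\mathcal R_n^{k,s}$.* Let $\varphi$ be $(k,s)$-admissible, and let $J$ be as in Subsection 4.3. If coordinate $M$ belongs to $J$, let $w$ equal $y_M-1$ in that coordinate and zero elsewhere. Otherwise, let $w=0$. Then $y-w$ lies in the box except on an event of probability at most $s/N$. Hence

$$\mathbb E\|y-w\|_\infty^2\le1+s(\Lambda+1)^2/N=1+o(1).$$

The matrix $\mathbb Eww^T$ is diagonal. Its non-zero entries are at most $\Lambda^2/N$, and they occur only at coordinates in $J$ that are indexed by $\mathcal M$.

Put $\theta=(\ln n)^{-2}$. Since $k^2\Lambda^2/N=O((\ln n)^{-5})$, we have $\Lambda^2/N\le\theta^2/(32k^2)$. So (4) holds once we give $y$ and $w$ a zeroth coordinate equal to $0$. Proposition 3 now shows that

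$$(0,Y)\in(1+o(1))\,P(\varphi),$$

where the $o(1)$ term does not depend on $\varphi$, $k$ or $s$. Therefore $(0,Y)\in(1+o(1))\mathcal R_n^{k,s}$. Together with (9), this gives

$$\rho(\mathcal R_n^{k,s},QPB_n)\ge(1-o(1))\cdot2(1-\eta)^2(1-2\eta)\ln n,$$

which exceeds $(2-\varepsilon)\ln n$ for large $n$. $\square$

The proof also identifies a bad objective function. If $\Pi$ is the orthogonal projection onto the image of $L$, one can minimise $-\Phi(\Pi x)+\nu\|x-\Pi x\|_2^2$ with a sufficiently large penalty $\nu$.

Theorems 1 and 2 and Corollary 1 give the threshold.

**Corollary 2** *Fix $\alpha\ge0$, and let $k=\lceil n^\alpha\rceil$. As $n\to\infty$,*

$$\rho(\mathcal Q_n^k,QPB_n)=\begin{cases}(2+o(1))\ln n&\text{if }\alpha<1/2,\\ 1+o(1)&\text{if }\alpha>1/2.\end{cases}$$

*In particular, $\rho(\mathcal Q_n,QPB_n)$ and $\rho(\mathcal S_n,QPB_n)$ are both $(2+o(1))\ln n$.*

In the language of [8], omitting the indefinite inequalities that do not come from $BQP_n$ costs a factor of $(2+o(1))\ln n$. By Proposition 2, this remains true if we restore all those that involve at most $n^{1-\varepsilon}$ squares, for any fixed $\varepsilon>0$.

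## 6 How Much Can the Inequalities Gain?

Theorem 2 concerns the instances on which the Boolean inequalities help least. We now determine how much they can help.

We truncate a Gaussian vector, as in [9, 15]. The additional step is to discard a rare event. This lets us control the truncation error by its first moment rather than its second, and so halves the square of the truncation level.

**Lemma 8** *Let $g$ be a centred Gaussian vector in $\mathbb R^m$ with unit variances, let $T\ge1$, and let $0<\theta\le1$. There is a random vector $w$, jointly distributed with $g$, such that*

$$\mathbb Eww^T\preceq\frac{2me^{-T^2}}{\theta^2}\,I\qquad\text{and}\qquad\mathbb E\|g-w\|_\infty^2\le T^2+\theta\left(2\ln(m/\theta)+2\right).$$

**Proof.** Let $r_i=\operatorname{sign}(g_i)\max\{|g_i|-T,0\}$. Then

$$\mathbb E|r_i|\le\int_T^\infty e^{-t^2/2}\,dt\le e^{-T^2/2}.$$

We consider vectors $w=\chi r$, where $\chi$ is a zero-one random variable with $\Pr(\chi=0)\le\theta$. By (2), all of them satisfy the second inequality. Their matrices $\mathbb Eww^T$ form a convex set $\mathcal K$, since $\chi$ may be chosen at random.

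Put $\omega=me^{-T^2}/\theta^2$, and suppose that no $K\in\mathcal K$ satisfies $K\prec2\omega I$. By the separation theorem, there is a matrix $A\succeq0$ with trace $1$ such that $A\bullet K\ge2\omega$ for all $K\in\mathcal K$. However, the triangle and Cauchy–Schwarz inequalities give

$$\mathbb E\sqrt{r^TAr}\le\sum_i\sqrt{A_{ii}}\;\mathbb E|r_i|\le\sqrt m\,e^{-T^2/2}=\theta\sqrt\omega.$$

By Markov's inequality, $\chi=\mathbf 1[r^TAr\le\omega]$ is an allowed choice. Its matrix has $A\bullet K\le\omega$, a contradiction. $\square$

**Theorem 3** *As $n\to\infty$, uniformly for $1\le k\le\sqrt n$,*

$$(1-o(1))\ln(nk^2)\le\rho(\mathcal S_n,\mathcal Q_n^k)\le\rho(\mathcal S_n,\mathcal R_n^{k,0})\le\ln(nk^2)+4\ln\ln n+O(1).$$

**Proof.** The middle inequality holds because $\mathcal R_n^{k,0}\subseteq\mathcal Q_n^k$.

For the upper bound, let $(x,Y)\in\mathcal S_n$ and $Z=\hat Y$. Let $H$ be the diagonal matrix with entries $\sqrt{Z_{ii}}\le1$. There is a centred Gaussian vector $g\in\mathbb R^{n+1}$ with unit variances such that $Hg$ has covariance $Z$. Apply Lemma 8 with

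$$\theta=1/\ln n,\qquad T^2=\ln\left(16(n+1)k^2/\theta^4\right).$$

The second-moment matrix of $Hw$ is then at most $\theta^2H^2/(8k^2)$ in the semidefinite order. For every $(k,0)$-admissible $\varphi$ we have $\Delta(Z)=H^2$, so Proposition 3 applies to the decomposition $Hg=H(g-w)+Hw$. It gives $(x,Y)\in(T^2+O(1))P(\varphi)$, with an absolute implied constant, as required.

For the lower bound, we duplicate variables, a device also used in [4]. Let $t=\rho(\mathcal S_n,\mathcal Q_n^k)$, and put

$$m=\lfloor k\sqrt n/\ln n\rfloor,\qquad d=\lfloor n/m\rfloor\ge n/(2m).$$

Take any $(x^0,Y^0)\in\mathcal S_m$. Repeat each of its $m$ indices $d$ times, and pad with zeros, to obtain $(x,Y)\in\mathcal S_n$. By (1), there is a random vector $v\in[-1,1]^n$ with

$$\mathbb Ev=x/t,\qquad\mathbb Evv^T=Y/t+D,$$

where $D$ is diagonal and $0\le D_{ii}\le k^{-2}$.

Let $\bar v\in[-1,1]^m$ be obtained by averaging $v$ over each group of $d$ copies. Then $\mathbb E\bar v=x^0/t$ and $\mathbb E\bar v\bar v^T=Y^0/t+\bar D$, where $\bar D\succeq0$ and

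$$\operatorname{tr}\bar D\le\frac m{dk^2}\le\frac{2m^2}{nk^2}\le\frac2{(\ln n)^2}.$$

Since $(x^0,Y^0)/t\in\mathcal S_m$, Lemma 3 shows that this point lies in $(1+o(1))QPB_m$. Hence $\rho(\mathcal S_m,QPB_m)\le(1+o(1))t$. By Corollary 2,

$$t\ge(2-o(1))\ln m=(1-o(1))\ln(nk^2).\qquad\square$$

Recall from [1] that the Grothendieck constant $K(K_n)$ is the least $t$ such that, for all real coefficients $a_{ij}$ and all unit vectors $u_1,\dots,u_n$,

$$\sum_{i<j}a_{ij}\,u_i\cdot u_j\le t\max_{x\in\{-1,1\}^n}\sum_{i<j}a_{ij}x_ix_j.$$

**Corollary 3** *We have $K(K_n)=(1+o(1))\ln n$.*

**Proof.** The set $\operatorname{proj}(\mathcal S_n)$ consists of the off-diagonal parts of the Gram matrices of $n+1$ unit vectors. The polytope $BQP_n$ is the convex hull of the off-diagonal parts of the matrices $xx^T$ with $x\in\{-1,1\}^{n+1}$. For $t\ge1$, we have $\mathcal S_n\subseteq t\mathcal Q_n$ if and only if $\operatorname{proj}(\mathcal S_n)\subseteq t\,BQP_n$. Thus $K(K_{n+1})=\rho(\mathcal S_n,\mathcal Q_n)$, and we apply Theorem 3 with $k=1$. $\square$

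So the worst-case ratio of the semidefinite relaxation on Boolean objectives, meaning those with zero diagonal, is asymptotically half of its ratio on general ones.

## 7 Concluding Remarks

The three sets $QPB_n\subseteq\mathcal Q_n\subseteq\mathcal S_n$ can now be compared to leading order. Passing from $\mathcal S_n$ to $\mathcal Q_n$ can improve a bound by a factor of $\ln n$. Yet each of the two sets can be wrong by a factor of $2\ln n$.

These results are asymptotic, and the instances of Section 5 are very large. They do not conflict with the success of Boolean quadric cuts in computation. They also concern cutting planes rather than branching, since the semidefinite constraint is imposed after the convex hull is taken.

Two questions remain open. First, for each $\varepsilon$, the ratio falls from $(2-\varepsilon)\ln n$ to $1+\varepsilon$ while $k$ changes by a polylogarithmic factor. What is its behaviour inside this window? Second, our lower bound treats piecewise linear functions of the individual variables. Could some other polytope containing $QPB_n$, with only $n^{o(n)}$ vertices, give a bounded ratio when intersected with $\mathcal S_n$?
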